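\documentclass[aps,pre,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Yb}{\overline{Y}}

\begin{document}

\title{A reflection law beyond the resolution limit of modularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modularity optimization merges communities smaller than about $\sqrt L$, where $L$ is the number of links, and it is commonly concluded that it then returns about $\sqrt L$ modules of that size. We solve the optimization problem asymptotically for $K$ well-connected communities joined by random links, and find that this conclusion fails. Beyond the resolution limit the number of modules falls as $cL/[K\ln(L/K)]$, with an explicit constant $c$: the more communities there are, the fewer are found. Communities of size $s$ end up in modules of size of order $L\ln s/s$, so the scale $\sqrt L$ acts as a mirror. These modules change completely when a small fraction of the links is redrawn, and they can absorb well-separated communities far larger than $\sqrt L$. The mechanism also operates in nonrandom networks, and any positive density of random shortcuts gives the ring of cliques a giant module.
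\end{abstract}

\maketitle

\section{Introduction}

Many networks consist of groups of nodes with many links among themselves and few to the outside. Finding these groups is a basic task of network analysis (see~\cite{review} for a review), and the most widely used methods~\cite{louvain,leiden} do it by searching for the partition of largest modularity~\cite{NG}. We call the groups that are really present \emph{communities}, and the parts of a computed partition \emph{modules}.

Fortunato and Barth\'elemy~\cite{FB} showed that the two need not agree. In a network with $L$ links, modularity increases when two linked communities with fewer than about $\sqrt{L/2}$ links each are merged, even if they are cliques. They also found that the most modular connected network has $\sqrt L$ modules, and illustrated this with a ring of cliques. From these facts they drew a picture that has become standard. The intrinsic scale of modularity is $\sqrt L$; modules of about this size or less are the ones likely to hide substructure; and a very large module can hide only very fuzzy communities. Later work extended the analysis to tunable resolution~\cite{RB,kumpula,LF}, described the many competing partitions of high modularity~\cite{good}, and found exactly when a connected component is split~\cite{LMS}.

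The merging inequality says that the true partition loses. It does not say which partition wins. To our knowledge this has not been determined for the standard models of modular networks, in which communities are joined by random links. For a fixed number of large communities the optimum is known to be close to the planted partition~\cite{BC,OGP}. Other results on random networks mostly concern the value of the maximum~\cite{guimera,MS,koshelev}. In particular, Kami\'nski et al.~\cite{ABCD} proved that the planted partition of a benchmark with many communities is within $o(1)$ of the maximum at low noise. That accuracy cannot distinguish a partition with $\sqrt L$ modules from one with $\ln L$ modules.

In this paper we find the optimum. For $K$ communities of equal size, the number $m$ of modules obeys
\begin{equation}
m\asymp\min\Big\{K,\ \frac{L/K}{\ln (L/K)}\Big\}.
\label{law}
\end{equation}
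It follows $K$ up to the resolution limit and then comes back down. We obtain the exact constant on the descending branch, also for unequal sizes, and the crossover between the two branches. On the descending branch $m$ depends on the mean size of the communities and not on the size of the network. The number of communities hidden in a module grows as the square of its size, however well separated they are.

Section~\ref{s2} defines the model. Section~\ref{s3} reduces the problem to a grouping of communities and bounds the best grouping from both sides. Section~\ref{s4} derives the law~(\ref{law}). In Section~\ref{s5} we treat arbitrary networks and the ring of cliques, the fate of large communities, and the stability of the modules. Section~\ref{s6} concludes.

\section{Modularity and planted networks}
\label{s2}

For a partition $\cP$ of a network with $L$ links, let $l(U)$ be the number of links inside the module $U$ and $d(U)$ its total degree. The modularity, and the effective number of modules, are
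\begin{equation}
Q(\cP)=\sum_{U\in\cP}\Big[\frac{l(U)}{L}-\gamma\Big(\frac{d(U)}{2L}\Big)^2\Big],
\qquad
m(\cP)=\Big[\sum_{U\in\cP}\Big(\frac{d(U)}{2L}\Big)^2\Big]^{-1}.
\label{Q}
\end{equation}
The resolution parameter $\gamma>0$ is fixed, and $\gamma=1$ gives ordinary modularity. When all modules have the same total degree, $m$ is their number.

Our model has the design of the usual benchmarks~\cite{LFR,ABCD}, with independent external links. The planted partition $\cP_0$ consists of communities $C_1,\dots,C_K$. Each $C_i$ carries a given graph $H_i$ and a mixing parameter $\mu_i\in(0,1)$. A node $x$ of degree $k_x$ in $H_i$ has \emph{volume} $v_x=k_x/(1-\mu_i)$ and \emph{weight} $w_x=\mu_iv_x$. Let $W=\sum_xw_x$. Independently for each pair of nodes $x,y$ we add a Poisson number of \emph{random links} with mean $w_xw_y/W$, and at each node we add loops with mean $w_x^2/2W$. The expected degree of $x$ is then $v_x$.

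We write $v(A)$ and $w(A)$ for the volume and weight of a set, and $v_i=v(C_i)$. In this model $L=\frac12\sum_xv_x$ denotes the expected number of links. The actual number, which enters Eq.~(\ref{Q}), is $\hat L$. The mean volume of a community is
\[
s=2L/K .
\]

We let $K$ and $s$ tend to infinity, at arbitrary relative speed, and assume the following.
\begin{enumerate}
\item[(A1)] $\max_iv_i=o(L)$.
\item[(A2)] Every $H_i$ has conductance at least a constant $\phi>0$: a set $A\subset C_i$ with at most half of the volume is left by at least $\phi\sum_{x\in A}k_x$ links of $H_i$.
\item[(A3)] $k_x/\ln(s|C_i|)\to\infty$, uniformly in $i$ and $x\in C_i$.
\item[(A4)] The $\mu_i$ take one or two fixed values, $\bar\mu=W/2L$ is fixed, and $\mu_{\max}^2<\gamma\bar\mu$.
\end{enumerate}
Conditions (A2) and (A3) make the communities unambiguous. They hold for cliques, and for typical random regular graphs, once the degree is large compared with $\ln(s|C_i|)$. Since $s$ may grow arbitrarily slowly, so may the degrees. With a single mixing parameter, (A4) reads $\mu<\gamma$ and is automatic for ordinary modularity.

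The relevant differences in $LQ$ turn out to be of order
\begin{equation}
\Lambda=K\ln s+\frac1L\sum_iv_i^2 .
\end{equation}
Note that $K=o(\Lambda)$ and $\Lambda=o(L)$. We say that the network is \emph{below the limit} if
\begin{equation}
\sum_iv_i^2=o(LK\ln s),
\label{below}
\end{equation}
so that $\Lambda\sim K\ln s$. For equal volumes this means $s=o(\sqrt{L\ln L})$. A partition is \emph{near-optimal} if $Q(\cP)\ge Q_{\max}-o(\Lambda/L)$. Every optimal partition is near-optimal. Adding or deleting $o(\Lambda)$ links does not affect this notion, so the communities may, for example, also be joined in a ring.

Statements about random networks hold with probability tending to one, and error terms are uniform over the partitions under discussion. When an estimate holds for every fixed value of a parameter, we may let that parameter approach a limit sufficiently slowly.

\section{The most modular grouping}
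\label{s3}

Given $\cP$, assign each community to a module that contains the largest part of its volume. This gives a partition $\sigma$ of the set of communities into \emph{groups}, which we call the \emph{grouping} of $\cP$. Nodes lying outside the module of their community are \emph{displaced}, and $M$ is their total volume.

For a set $F$ of pairs of nodes, or of communities, let $Y(F)$ be the number of random links joining these pairs, and $\Yb(F)$ the sum of the corresponding means. For a family $\cU$ of disjoint groups, $F_\cU$ is the set of pairs of communities that share a group. We put
\begin{equation}
X(\cU)=Y(F_\cU)-\frac{\gamma}{2L}\sum_{\{i,j\}\in F_\cU}v_iv_j,
\qquad
S(\cU)=\frac1{4L}\sum_{U\in\cU}v(U)^2,
\end{equation}
and define $S(\cP)$ in the same way. Two functions will recur:
\[
g(\theta)=\frac{e^\theta-1}{\theta},\qquad h(r)=r\ln r-r+1 .
\]
The function $g$ increases from $1$ to $\infty$ on $\theta>0$. For $r=e^\beta$ one checks that
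\begin{equation}
r-g(\beta)=h(r)/\beta,\qquad g'(\beta)=h(r)/\beta^2 .
\label{id}
\end{equation}

Our upper bounds are first-moment counts, in the spirit of~\cite{guimera,MS}. Suppose that $\E e^{Z_a}=1$ for each $a$, and that the \emph{costs} $c_a$ satisfy $\sum_ae^{-c_a}\le1$. By Markov's inequality, with probability at least $1-e^{-K}$,
\begin{equation}
Z_a\le c_a+K\quad\text{for all }a.
\label{union}
\end{equation}
If $a$ is described by a sequence of choices, its cost can be taken as the sum of the logarithms of the numbers of options. For Poisson counts and fixed $\theta>0$, Eq.~(\ref{union}) gives
\begin{equation}
Y(F_a)\le g(\theta)\Yb(F_a)+(c_a+K)/\theta\quad\text{for all }a .
\label{code}
\end{equation}

To keep costs low we \emph{bundle} a family of disjoint sets: we merge two sets of volume less than $K$ for as long as this is possible. At most $s+1$ sets remain. Every newly formed set has volume less than $2K$, so bundling raises $S$, and the mean number of random links inside the sets, by at most $K$.

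\begin{lemma}\label{upper}
Fix $\theta>0$ and a nonrandom set $\Pi$ of pairs of communities. Every family $\cU$ of disjoint groups, containing $n$ communities in all, satisfies
\[
Y(F_\cU\cap\Pi)\le g(\theta)\,\Yb(F_\cU\cap\Pi)+\frac{n\ln s}{\theta}+O(K).
\]
\end{lemma}

\begin{proof}
Bundle $\cU$. The result is described by the set of communities covered and a label for each of them, at cost $K\ln2+n\ln(s+1)$. Apply Eq.~(\ref{code}).
\end{proof}

Unless stated otherwise, $\Pi$ consists of all pairs. We show next that nothing is gained, to the order that matters, by splitting communities. Let $\Gamma(\cP)=\hat L\,[Q(\cP)-Q(\cP_0)]$.

\begin{lemma}\label{reduce}
There is a constant $c>0$ such that every $\cP$ with $\Gamma(\cP)\ge-\Lambda$ and its grouping $\sigma$ satisfy
\[
S(\sigma)=O(\Lambda),\qquad L/m(\cP)=S(\sigma)+o(\Lambda),\qquad
\Gamma(\cP)\le X(\sigma)-cM+o(\Lambda).
\]
Moreover $\max\Gamma=\max X+o(\Lambda)=O(\Lambda)$. Hence a near-optimal partition has $X(\sigma)=\max X-o(\Lambda)$ and $M=o(\Lambda)$.
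\end{lemma}

\begin{proof}
We first replace degrees by volumes. Fix $\epsilon>0$. The random part of the degree $d_x$ is a Poisson variable plus twice another, with total mean $w_x$. Chernoff's bound and (A3) give $\E(|d_x-v_x|-\epsilon v_x)_+\le v_x/s$ for all $x$, eventually. The sum $R$ of these positive parts has mean at most $K$, so $R\le\Lambda$. For any partition, the vectors $(d(U))_U$ and $(v(U))_U$ differ in Euclidean norm by at most $R$ plus $\epsilon$ times the norm of the latter. Since $R^2/L=o(\Lambda)$, $\hat L\sim L$ and $\epsilon$ is arbitrary,
\begin{equation}
\hat L/m(\cP)=S(\cP)+o(S(\cP)+\Lambda).
\label{deg}
\end{equation}
Writing $I(\cP)$ for the number of links inside modules, we get
\begin{equation}
\Gamma(\cP)=I(\cP)-I(\cP_0)-\gamma[S(\cP)-S(\cP_0)]+o(S(\cP)+\Lambda).
\label{gam}
\end{equation}
In particular $\Gamma(\sigma)=X(\sigma)+o(S(\sigma)+\Lambda)$ when a grouping is regarded as a partition of the nodes.

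Each displaced part of a community has at most half of its volume. By (A2), $\cP$ therefore cuts at least $cM$ links of the graphs $H_i$, where $c=\phi(1-\mu_{\max})/2$.

Now bundle $\cP$. Describe the result by a label for each community, the set $T$ of displaced nodes, and a label for each node of $T$. With $C(x)$ the community of $x$, give this description the cost
\[
K\ln(s+1)+K+\sum_{x\in T}\ln\big[(s+1)|C(x)|\big]=O(\Lambda)+o(M),
\]
where the estimate uses (A3). These costs are admissible because $\prod_x(1+1/|C(x)|)\le e^K$. The set $F'$ of pairs of nodes in a common bundle has $\Yb(F')\le(\mu_{\max}^2/\bar\mu)(S(\cP)+K)$, and $I(\cP)-I(\cP_0)\le Y(F')-cM$. By (A4) we can fix $\theta$ with $g(\theta)\mu_{\max}^2/\bar\mu<\gamma$. Equations~(\ref{code}) and~(\ref{gam}) then give, for a constant $c'>0$,
\begin{equation}
\Gamma(\cP)\le O(\Lambda)-c'[S(\cP)+M].
\label{apriori}
\end{equation}

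Suppose that $\Gamma(\cP)\ge-\Lambda$. Then $S(\cP)$ and $M$ are $O(\Lambda)$, so every bundle has volume $o(L)$. The set $F''$ of pairs in $F'$ that meet $T$ thus has $\Yb(F'')=o(\Lambda)$. Equation~(\ref{code}) with arbitrarily large $\theta$ gives $Y(F'')=o(\Lambda)$. A link that joins two communities inside a module is counted in $Y(F_\sigma)$ or in $Y(F'')$. Hence
\[
I(\cP)-I(\cP_0)\le Y(F_\sigma)-cM+o(\Lambda).
\]
Also $|S(\cP)^{1/2}-S(\sigma)^{1/2}|\le M/\sqrt L=o(\sqrt\Lambda)$. The three estimates now follow from Eqs.~(\ref{deg}) and~(\ref{gam}).

Finally, a grouping $\sigma$ that maximizes $X$ has $X(\sigma)\ge0$. By Eq.~(\ref{apriori}) it has $S(\sigma)=O(\Lambda)$, and so $\Gamma(\sigma)=X(\sigma)+o(\Lambda)$.
\end{proof}

It remains to show that groupings as good as the first moment allows really exist. We plant one and prove that planting hardly changes the distribution of the links. Combining a rough moment estimate with concentration goes back to work on independent sets and colorings~\cite{frieze,luczak}; see~\cite{KM} for partitions into sparse parts and~\cite{AC} for the use of planting.

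Take $n=qt$ items and $q$ boxes. Put independent Poisson counts of mean $p$ on the pairs of items, and of mean $p'\ge0$ on the pairs formed by an item and a box. An assignment $\sigma$ of items to boxes is \emph{balanced} if each box receives $t$ items. Let $F_\sigma$ consist of the pairs of items in a common box, together with each item paired with its box. All balanced assignments have the same mean count $\Yb=n[(t-1)p/2+p']$.

\begin{lemma}\label{lower}
Fix $r>1$ and suppose that $h(r)\,(tp/2+p')\le\ln q$. Let $Z$ be the maximum of $Y(F_\sigma)$ over balanced assignments. Then $\E(r\Yb-Z)_+=o(n\ln q)$ as $q\to\infty$, uniformly in $t$, $p$ and $p'$.
\end{lemma}

\begin{proof}
Write $h=h(r)$. Let $\mathbb P_\sigma$ be the law obtained by multiplying the means on $F_\sigma$ by $r$, and let $\E_\sigma$ be its expectation. Its density is $\cL(F_\sigma)$, where
\[
\cL(F)=r^{Y(F)}e^{-(r-1)\Yb(F)}.
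\]
Let $\mathbb P_*$ be the average of $\mathbb P_\sigma$ over balanced $\sigma$, and $D$ its relative entropy with respect to the original law. We claim that $D=o(n\ln q)$.

By symmetry $D=\E_\sigma\ln\langle\cL(F_\tau)\rangle$ for any fixed balanced $\sigma$, where the brackets average over balanced $\tau$. Jensen's inequality, applied to the counts outside $F_\sigma$, replaces $F_\tau$ by $F_\tau\cap F_\sigma$. An assignment with independent uniform labels is balanced with probability at least $n!/n^n\ge e^{-n}$. At an additive cost $n$ we may therefore take the labels of $\tau$ to be independent. The average then factorizes over the boxes of $\sigma$:
\begin{equation}
D\le n+q\,\E_\sigma\ln\langle\cL(G_\tau)\rangle .
\label{KL}
\end{equation}
Here $G_\tau$ is the part of $F_\tau\cap F_\sigma$ belonging to the $t$ items that $\sigma$ puts in box $1$.

Fix $\delta\in(0,1)$. The labels of $\tau$ divide these $t$ items into classes. The \emph{skeleton} $a$ of $\tau$ consists of the class $B_0$ with label $1$ and the unordered family $B_1,B_2,\dots$ of other classes with at least $\delta t$ items. There are at most $N=(2+1/\delta)^t$ skeletons. Let $G_a$ be the part of $G_\tau$ coming from these classes, and $\pi_a$ the probability of $a$. The hypothesis gives
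\[
h\Yb(G_a)\le\Big[|B_0|+\sum_{j\ge1}(|B_j|-1)\Big]\ln q\le\ln(1/\pi_a).
\]
With $\xi_a=Y(G_a)-r\Yb(G_a)$ we have $\cL(G_a)=r^{\xi_a}e^{h\Yb(G_a)}$, so $\pi_a\cL(G_a)\le r^{\xi_a}$. Let $R_a$ be the average of $\cL(G_\tau\setminus G_a)$ over the $\tau$ with skeleton $a$. Then
\[
\ln\langle\cL(G_\tau)\rangle\le(\ln r)\max_a\xi_a+\ln\sum_aR_a .
\]

Under $\mathbb P_\sigma$, each $\xi_a$ is a centered Poisson variable of variance at most $rt\ln q/h$. Its exponential moment at $\delta$ yields
\[
\E_\sigma\max_a\xi_a\le\delta^{-1}\ln N+\delta rt\ln q/h .
\]
The classes outside the skeleton are small, so $\Yb(G_\tau\setminus G_a)\le\delta t^2p/2\le\delta t\ln q/h$. For $F\subseteq F_\sigma$ we have $\E_\sigma\cL(F)=e^{(r-1)^2\Yb(F)}$, and hence
\[
\E_\sigma\ln\sum_aR_a\le\ln N+(r-1)^2\delta t\ln q/h .
\]
Equation~(\ref{KL}) becomes $D\le C_r\delta\,n\ln q+C_{r,\delta}\,n$, which proves the claim.

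We now use a known concentration inequality~\cite{BLM,RBo}. If $Z$ is the maximum of finitely many subset sums of independent Poisson variables, then $\ln\E e^{\lambda Z}\le(e^\lambda-1)\E Z$ for $\lambda>0$; in particular $\operatorname{Var}Z\le\E Z$. The mean of $Z$ under $\mathbb P_*$ is at least $r\Yb$. The variational inequality for relative entropy thus gives
\[
\lambda r\Yb\le D+\ln\E e^{\lambda Z}\le D+(e^\lambda-1)\E Z .
\]
As $\Yb\le n\ln q/h$ and $\lambda$ may be arbitrarily small, $\E Z\ge r\Yb-o(n\ln q)$. Chebyshev's inequality completes the proof.
\end{proof}

\section{The reflection law}
\label{s4}

Let all communities have the same mixing parameter $\mu$, and put $\kappa=\gamma/\mu>1$. Then $X(\cU)=Y(F_\cU)-\kappa\Yb(F_\cU)$. Define $r=e^\beta>1$ by $g(\beta)=\kappa$, that is,
\begin{equation}
\frac{r-1}{\ln r}=\frac{\gamma}{\mu}.
\label{r}
\end{equation}
This is the relation by which Newman~\cite{newman} identifies modularity with a likelihood. In our setting $\beta X$ is the log-likelihood ratio for a second layer of structure, with links $r$ times more frequent inside groups. There is no such layer, but modularity fits one.

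The origin of the new scale is simple. Joining one of $m$ equal modules costs a community the equivalent of order $s/m$ links. With $m$ of order $s/\ln s$ it can choose a module that holds of order $\ln s$ of its links, which is enough to pay that cost. With many more modules the cost is lower, but there are far fewer links to gain.

\begin{theorem}\label{main}
Suppose that the network is below the limit and that, for every $\epsilon>0$, all but $o(K)$ communities have volume at least $s^{1-\epsilon}$. Then
\begin{equation}
Q_{\max}-Q(\cP_0)=(1+o(1))\,\frac{2\ln s}{s\ln r}.
\label{value}
\end{equation}
Every near-optimal partition has
\begin{equation}
m(\cP)=(1+o(1))\,\frac{\mu h(r)\,L}{K\ln(L/K)},
\label{number}
\end{equation}
and all but $o(K)$ communities lie in groups $U$ whose number of members is
\begin{equation}
|U|=(1+o(1))\,\frac{\mu h(r)\,v(U)^2}{4L\ln s}.
\label{hidden}
\end{equation}
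Every partition that achieves a fixed positive fraction of the gain~(\ref{value}) has $m\asymp s/\ln s$.
\end{theorem}

The condition on the volumes holds for equal sizes and, for example, for power-law sizes with exponent larger than $2$.

\begin{proof}
Write $h=h(r)$. For a family $\cU$ containing $n$ communities, Lemma~\ref{upper} gives
\begin{equation}
X(\cU)\le[g(\theta)-\kappa]\,\Yb(F_\cU)+\frac{n\ln s}{\theta}+O(K).
\label{tilt}
\end{equation}
Taking $\theta=\beta$ shows that $\max X\le K\ln s/\beta+O(K)$.

For the lower bound fix a small $\epsilon>0$. All but $(\epsilon+o(1))K$ communities have volume between $s^{1-\epsilon}$ and $s/\epsilon$. Sort these into $O(\ln s)$ classes, each with volumes in an interval $[u,(1+\epsilon)u]$. Discard the classes with fewer than $K/\ln^2s$ members, which loses $o(K)$ communities.

In a remaining class with $n$ members, thin the links so that every pair of communities has mean $p=\mu u^2/2L$. Since $Ks^2\le\sum_iv_i^2$, Eq.~(\ref{below}) gives $p=o(\ln s)$. Choose
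\[
t=\Big\lfloor\frac{2(1-3\epsilon)\ln s}{hp}\Big\rfloor\to\infty,\qquad q=\lfloor n/t\rfloor .
\]
Then $q\asymp np/\ln s$ lies between $s^{1-3\epsilon}$ and $O(s)$, so Lemma~\ref{lower} applies with $p'=0$. It gives a grouping of $qt=(1-o(1))n$ members whose contribution to $X$ is at least
\[
[r-\kappa(1+\epsilon)^2]\,(1-3\epsilon)\,n\ln s/h,
\]
up to an error with mean $o(n\ln s)$. Leave all other communities alone, sum over the classes, and let $\epsilon\to0$. By Eq.~(\ref{id}), $\max X=K\ln s/\beta+o(\Lambda)$. Lemma~\ref{reduce} now gives Eq.~(\ref{value}).

Let $\sigma$ be the grouping of a near-optimal partition, and let $\cU\subseteq\sigma$ be any subfamily, containing $n$ communities. Applying Eq.~(\ref{tilt}) with $\theta=\beta$ to the other groups shows that $X(\cU)\ge n\ln s/\beta-o(\Lambda)$. Applying it to $\cU$ then gives, for every fixed $\theta$,
\[
[g(\theta)-g(\beta)]\,\Yb(F_\cU)\ge\Big(\frac1\beta-\frac1\theta\Big)n\ln s-o(\Lambda).
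\]
Let $\theta$ approach $\beta$ from above and from below. By Eq.~(\ref{id}) we obtain $h\Yb(F_\cU)=n\ln s+o(\Lambda)$. By Eq.~(\ref{below}), $\Yb(F_\cU)=\mu S(\cU)+o(\Lambda)$. Thus, uniformly in $\cU\subseteq\sigma$,
\begin{equation}
\sum_{U\in\cU}\Big[\frac{\mu h\,v(U)^2}{4L}-|U|\ln s\Big]=o(K\ln s).
\label{sub}
\end{equation}
The choice $\cU=\sigma$ and Lemma~\ref{reduce} give Eq.~(\ref{number}). Next take for $\cU$ the groups whose summand exceeds $\epsilon|U|\ln s$, and then those whose summand is below $-\epsilon|U|\ln s$. Each family contains $o(K)$ communities, which proves Eq.~(\ref{hidden}).

Finally, suppose that $\Gamma(\cP)\ge c\Lambda$ for a constant $c>0$. Lemma~\ref{reduce} gives $X(\sigma)\ge(c-o(1))\Lambda$ and $S(\sigma)=O(\Lambda)$. Equation~(\ref{tilt}) with a large fixed $\theta$ forces $\Yb(F_\sigma)$ to be at least of order $\Lambda$. Hence $L/m\asymp\Lambda$.
\end{proof}

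For equal volumes, Eq.~(\ref{hidden}) says that almost the whole network lies in modules of one size $s^*$, where
\begin{equation}
s\,s^*\sim\frac{4L\ln s}{\mu h(r)} .
\label{mirror}
\end{equation}
The displaced volume is $o(s^*)$ in total. On a logarithmic scale, and up to the factor $\ln s$, the size $s^*$ is the mirror image of $s$ in $\sqrt L$. For example, $\gamma=1$ and $\mu=0.3$ give $r\approx7.9$ and $m\approx1.4\,s/\ln s$, however large $L$ is.

It remains to connect this branch with the one on which modularity succeeds. Near the resolution limit the groups have bounded size, and this size changes in steps.

\begin{theorem}\label{stairs}
Let all volumes equal $s$, and let $p=\mu s/K$ be the mean number of links between two communities. Suppose that $p/\ln K\to b\in(0,\infty]$. For $b<\infty$ define $r_t>1$ by $h(r_t)=2/(bt)$, and put
\[
G_t=(t-1)(r_t-\kappa),\qquad t=1,2,\dots
\]
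Then, in every near-optimal partition, all but $o(K)$ communities lie in groups whose number of members $t$ maximizes $G_t$. Almost all communities are merged with others if $b<1/h(\kappa)$. Almost all are alone in their groups if $1/h(\kappa)<b\le\infty$.
\end{theorem}

\begin{proof}
Let $b<\infty$. Then $\ln s\sim\ln K$ and $\Lambda\asymp Kp$. Since $r_t\to1$, we have $G_t\to-\infty$, and the maximum of $G_t$ exists.

Let $\cU_t$ be the family of groups with $t$ members, containing $n_t$ communities. To describe it, mark each community as absent, first in its group, or neither, and let each of the last kind name the first member of its group. The cost is
\[
K\ln3+n_t(1-1/t)\ln K=h(r_t)\Yb(F_{\cU_t})+o(\Lambda),
\]
because $\Yb(F_{\cU_t})=n_t(t-1)p/2$. Equation~(\ref{code}) with $\theta=\ln r_t$, together with Eq.~(\ref{id}), gives $X(\cU_t)\le n_tG_tp/2+o(\Lambda)$ for each fixed $t$.

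Suppose that the groups with more than $t_0$ members contain $n'$ communities. If $t_0$ is a large constant, Eq.~(\ref{tilt}) with $\theta=\beta/2$ bounds their contribution by $-n'p+O(K)$. So
\[
X(\sigma)\le\frac p2\sum_{t\le t_0}n_tG_t-n'p+o(\Lambda).
\]
On the other hand, Lemma~\ref{lower} applies with $q=\lfloor K/t\rfloor$ and any factor in $(1,r_t)$. It gives $\max X\ge(Kp/2)\max_tG_t-o(\Lambda)$. Comparing the two bounds proves the first assertion.

The sequence $r_t$ decreases and $G_1=0$. So $G_2>0$ if $b<1/h(\kappa)$, while $G_t<0$ for all $t\ge2$ if $b>1/h(\kappa)$.

If $b=\infty$, then $\ln s=o(p)$ and again $\Lambda\asymp Kp$. Since $X(\sigma)\ge-o(\Lambda)$, Eq.~(\ref{tilt}) with $\theta=\beta/2$ gives $\Yb(F_\sigma)=o(Kp)$. That is, $|F_\sigma|=o(K)$.
\end{proof}

In the range of Theorem~\ref{stairs}, Lemma~\ref{reduce} gives $m\asymp K$. The remaining case $p=o(\ln K)$ is below the limit. Together the two theorems prove Eq.~(\ref{law}).

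\section{Consequences}
\label{s5}

We start with the example behind the standard picture. A ring of cliques has about $\sqrt L$ modules, each a chain that falls apart after a few cuts. Such modules are possible only when almost all links lie inside modules, because a gain of the order~(\ref{value}) is available in every network, random or not.

\begin{theorem}\label{every}
For every $\mu,\gamma>0$ there are $c>0$ and $s_0$ with the following property. Take any network with $L$ links and an integer $s$ with $s_0\le s\le L^{1/4}$.
\begin{enumerate}
\item[(a)] If the network is divided into pieces of total degree at most $s$, with at least $\mu L$ links between pieces, then merging pieces can raise the modularity by at least $c\ln s/s$.
\item[(b)] If an optimal partition has at least $\mu L$ links between modules, then cutting its modules into pieces of total degree at most $s$ severs at least $cL\ln s/s$ further links.
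\end{enumerate}
\end{theorem}

\begin{proof}
(a) Divide the pieces into two sides with at least $\mu L/2$ links across. Let $q=\lceil Cs/\ln s\rceil$, where $C\ge10$ is a constant. Give the pieces on the first side independent uniform labels from $\{1,\dots,q\}$. Each piece on the second side takes the label to which it has the most links across, with ties broken at random. Merge pieces with equal labels.

All labels are uniform, and two of them are independent unless the pieces are within distance two in the graph of pieces. Hence the new partition has
\[
\E\,\frac1m\le\frac1q+\frac{(1+s+s^2)s}{2L}\le\frac1q+\frac2s .
\]

Let $\Phi(D)$ be the expected largest load when $D$ balls fall independently into $q$ bins. A piece on the second side with $D$ links across gains at least $\Phi(D)$ links on average. Indeed, links to the same piece act as balls that fall together. Such a cluster can be placed by throwing its balls independently and moving them all to the bin of a random one of them. By Jensen's inequality this does not lower the expected maximum. As $\Phi$ is increasing and subadditive, $\Phi(D)\ge D\Phi(s)/2s$ for $D\le s$.

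With $s$ balls, a given bin receives $j=\lfloor\ln s/(2\ln C)\rfloor$ of them with probability at least
\[
(s/jq)^je^{-2s/q}\ge C^{-j}s^{-2/C}\ge s^{-0.7}.
\]
The loads are negatively associated~\cite{DR}, so all are below $j$ with probability at most $(1-s^{-0.7})^q$, which tends to zero. Thus $\Phi(s)\ge\ln s/(3\ln C)$ for large $s$. The expected increase of modularity is at least
\[
\frac{\ln s}{s}\Big(\frac{\mu}{12\ln C}-\frac\gamma C\Big)-\frac{2\gamma}s .
\]
Choosing $C$ and then $s_0$ large proves (a).

(b) Refining a partition by severing $n$ links lowers its modularity by at most $n/L$. By (a) and optimality, $n/L\ge c\ln s/s$.
\end{proof}

The rule used in (a) makes a single pass over the links. In this range of $s$, a fixed fraction of the gain in Theorem~\ref{main} is therefore within reach of a very simple algorithm.

The next result shows that the ring of cliques is unstable. It is related to the theorem of Lichev and Mitsche~\cite{LM} that the modularity of a random cubic graph exceeds the value $2/3$ obtained from tree-like modules.

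\begin{corollary}
Fix $\gamma$, a clique size and an integer $j\ge1$. In a ring of $jn$ cliques, with $n$ even, mark one node in every $j$th clique, and join the marked nodes by a uniformly random perfect matching. There is a constant $\delta>0$ such that, with probability tending to one as $n\to\infty$, every optimal partition has a module with at least $\delta n$ nodes. In particular $m$ stays bounded.
\end{corollary}

\begin{proof}
Divide the ring into $n$ runs of $j$ cliques and contract each run. This gives a cubic multigraph $H$, a cycle with a random matching.

For every $\epsilon>0$ there is $\delta>0$ such that every set of $u\le\delta n$ vertices of $H$ spans at most $(1+\epsilon)u$ edges. To see this, note that at most $\binom na2^u$ such sets consist of $a$ arcs. Such a set spans $u-a$ edges of the cycle, and it contains $a+\epsilon u$ or more matching edges with probability at most $2^u(2u/n)^{a+\epsilon u}$. Summing over $a$ gives at most $u[4e^2(2u/n)^\epsilon]^u$. For small $\delta$, the sum of these terms over $u\le\delta n$ is $o(1)$.

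Take a large constant $s$, put $\epsilon=1/s$, and suppose that all modules of an optimal partition have fewer than $\delta n$ nodes. Assign each run to the module of its marked node. Of the $3n/2$ edges of $H$, at least $n/4$ join runs assigned to different modules. Each of these either lies between modules or touches a run containing a link between modules. So at least $n/12$ links lie between modules, and Theorem~\ref{every}(b) applies with a value of $\mu$ independent of $s$.

Within a module, contract its intersection with each run. This yields a subgraph of $H$ with fewer than $\delta n$ vertices. Consider a component with $u$ vertices whose nodes have total degree above $s$, so that $u$ is at least of order $s$. Deleting at most $\epsilon u+1$ edges leaves a tree with degrees at most three. Deleting $O(u/s)$ more edges cuts the tree into pieces of total degree at most $s$. Altogether $O(L/s)$ links are severed, with a constant independent of $s$. For large $s$ this contradicts Theorem~\ref{every}(b).
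\end{proof}

We return to planted networks and ask whether a community far larger than $\sqrt L$ is safe. Let the \emph{small} communities have a common volume and mixing parameter $\mu$. Let there also be $o(K)$ \emph{large} communities, with mixing parameter $\nu$, holding a fixed fraction $\alpha\in(0,1)$ of the volume. Assume that the network is below the limit and that each large community has volume $o(\Lambda)$, where $\Lambda\sim2L\ln s/s$. Put
\[
\kappa=\frac{\gamma\bar\mu}{\mu^2},\qquad\rho=\frac\mu\nu,\qquad z_0=\frac{\alpha\nu}{(1-\alpha)\mu}.
\]
By (A4), $\kappa>1$ and $\kappa\rho^2>1$. The outcome turns on the comparison of $\nu$ with $\mu$. The size of the large communities plays no role.

\begin{theorem}\label{absorb}
Every near-optimal partition has the following properties.
\begin{enumerate}
\item[(a)] Suppose that $\nu>\mu$, and that $\alpha$ is small enough for
\begin{equation}
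z_0(1+z_0)<\frac{\kappa(1-\rho)}{\kappa\rho^2-1}.
\label{cap}
\end{equation}
Then there is $c>0$ such that all but $o(L)$ of the volume, that of the large communities included, lies in groups of volume at least $c\Lambda$.
\item[(b)] If $\nu<\mu$, then for every $c>0$ only $o(L)$ of the volume of the large communities lies in groups of volume at least $c\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w_0$ be the weight of a small community. We measure weights in units of $u=W\ln s/w_0\asymp\Lambda$, and put $E=u^2/W$. Let $x$ and $y$ be the total weights of the small and large members of a group. The group has $xE/\ln s$ small members and volume $u(x+\rho y)/\mu$. If $A$ is the sum of $x$ over all groups, then $AE\sim\Lambda$, and the sum of $y$ is $z_0A$.

Let $\cU$ be a subfamily of a near-optimal grouping. Apply Lemma~\ref{upper} to the pairs with at least one small member. Apply it again, with arbitrarily small $\theta$, to the groups restricted to their large members, where $n=o(K)$ and $\Yb=O(\Lambda)$. For each fixed $\theta$ this gives
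\begin{equation}
X(\cU)\le E\sum_{U\in\cU}J_\theta(x,y)+o(\Lambda),\qquad
J_\theta=\frac x\theta+g(\theta)\Big(\frac{x^2}2+xy\Big)+\frac{y^2}2-\frac\kappa2(x+\rho y)^2 .
\label{J}
\end{equation}
Define
\[
\psi(z)=\frac{\kappa(1+\rho z)^2-z^2}{1+2z}>1,\qquad f(z)=\frac1{g^{-1}(\psi(z))}.
\]
The function $f$ is positive, continuous and bounded on $z\ge0$. With $z=y/x$,
\[
J_\theta=x/\theta-[\psi(z)-g(\theta)](x^2/2+xy).
\]
Hence $J_\theta\le x/\theta$ whenever $1/\theta\ge f(z)$, and $J_\theta\le0$ when $x=0$. Sort the groups by rounding $f(z)$ up to a fine finite grid, and apply Eq.~(\ref{J}) to each class. Reading $xf(y/x)$ as $0$ for $x=0$, we obtain
\begin{equation}
X(\cU)\le E\sum_{U\in\cU}xf(y/x)+o(\Lambda).
\label{fup}
\end{equation}

This bound can be attained at any fixed ratio $z$. Take $n\asymp K$ small communities, of total weight $A'$, and large ones of total weight $(z+o(1))A'$. Put $r=e^{1/f(z)}$, define $x$ by $h(r)x(\frac12+z)=1-\epsilon$, and let $t=\lfloor xu/w_0\rfloor\to\infty$ and $q=\lfloor n/t\rfloor\asymp s/\ln s$. Each large community has weight $o(1)$ in our units, so we can distribute them in advance among $q$ boxes of weight $zx+o(1)$.

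After thinning to a common $p'$ we have $tp=(x+o(1))\ln s$ and $p'=(zx+o(1))\ln s$, so Lemma~\ref{lower} applies. The number of links between large communities in a common box is Poisson, and hence within $o(\Lambda)$ of its mean. By Eq.~(\ref{id}), the contribution to $X$ is at least
\begin{equation}
EA'x(\tfrac12+z)[r-\psi(z)]-o(\Lambda)=(1-\epsilon)EA'f(z)-o(\Lambda).
\label{flow}
\end{equation}

(a) Differentiation shows that $\psi'(z)$ has the sign of $(\kappa\rho^2-1)z(1+z)-\kappa(1-\rho)$. So $f$ increases strictly up to a point $z^*$ and then decreases, and Eq.~(\ref{cap}) says that $z_0<z^*$.

Let $c_0+c_1z$ be a supporting line at $z_0$ of the least concave majorant of $f$ on $[0,z^*]$. Its value at $z_0$ is a weighted average of at most two values of $f$, taken at points with the same weighted average $z_0$. This value is less than $f(z^*)$, so $c_1>0$. Also $c_0\ge f(0)>0$, and the line lies above $f$ for all $z\ge0$. Dividing the communities between the two ratios and using Eq.~(\ref{flow}), we find
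\begin{equation}
\max X\ge EA(c_0+c_1z_0)-o(\Lambda)=E\sum_{U\in\sigma}(c_0x+c_1y)-o(\Lambda).
\label{line}
\end{equation}

Now $J_\theta\le x/\theta+g(\theta)(x+y)^2/2$. Choose $\theta$ large and then $\delta$ small, so that $J_\theta\le\frac12(c_0x+c_1y)$ whenever $x+y\le\delta$. Use Eq.~(\ref{J}) for these groups. For the others use Eq.~(\ref{fup}) and $xf(y/x)\le c_0x+c_1y$. Comparison with Eq.~(\ref{line}) shows that the groups with $x+y\le\delta$ have total weight $o(A)$, as required.

(b) Leaving the large communities alone, Eq.~(\ref{flow}) gives $\max X\ge EAf(0)-o(\Lambda)$. For $\theta=1/f(0)$ we have $g(\theta)=\kappa$, and
\[
J_\theta=xf(0)-\kappa(\rho-1)xy-(\kappa\rho^2-1)y^2/2 .
\]
Since $\rho>1$, Eq.~(\ref{J}) forces $\sum_Uy(x+y)=o(A)$. This proves (b).
\end{proof}

As an example take $\gamma=1$, $\mu=0.01$, $\nu=0.02$ and $\alpha=1/4$, which satisfy Eq.~(\ref{cap}). Let the small communities be cliques of volume about $L^{0.01}$ and the large ones cliques of volume about $L^{0.9}$. Two large cliques share only about $3\%$ of the links needed for a pairwise merger. Nevertheless almost all of them disappear into modules of volume at least $L^{0.99}$. The small communities bind them together, an effect that no comparison of two modules can reveal.

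Finally we ask whether the large modules carry any information. Good et al.~\cite{good} argued that very different partitions can have nearly the same modularity. In our model the optimum itself is destroyed by an arbitrarily small perturbation.

\begin{theorem}\label{chaos}
In the setting of Theorem~\ref{main}, fix $\epsilon\in(0,1)$. Delete each random link with probability $\epsilon$, and add independent new random links with $\epsilon$ times the original means. Let $\sigma$ and $\tau$ be the groupings of near-optimal partitions before and after this change. Then
\[
\sum_{U\in\sigma,\,U'\in\tau}v(U\cap U')^2=o\Big(\sum_{U\in\sigma}v(U)^2\Big).
\]
\end{theorem}

Thus, weighting by volume, almost none of the pairs of communities that share a module before the change share one after it.

\begin{proof}
Let $\beta$, $r$ and $h=h(r)$ be as in Theorem~\ref{main}. Primes on $X$ and $Y$ refer to the new network, which has the same law as the old. We may bundle $\sigma$ and $\tau$, since this lowers $X$ and $X'$ by at most $O(K)$ and does not decrease the left side. Then $\beta X(\sigma)$ and $\beta X'(\tau)$ both equal $K\ln s+o(\Lambda)$. We must show that the left side is $o(L\Lambda)$.

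Fix $\delta>0$. Call a cell $B=U\cap U'$ \emph{heavy} if $v(B)\ge\delta\max\{v(U),v(U')\}$ and $|B|\ge1/\delta$. The other cells contribute at most
\[
4L\delta\,[S(\sigma)+S(\tau)]+\delta^{-1}\sum_iv_i^2=O(\delta L\Lambda).
\]
Let $F$ be the set of pairs inside heavy cells, and $n$ the number of communities in these cells. It suffices to prove that $\Yb(F)=O(\delta\Lambda)$, with a constant independent of $\delta$.

A group contains at most $1/\delta$ heavy cells, so the pair $(\tau,F)$ can be described at cost $K\ln s+O(K)$. By Eq.~(\ref{union}), for fixed $\theta$,
\[
\beta Y'(F_\tau\setminus F)+\theta Y'(F)\le(r-1)\Yb(F_\tau\setminus F)+(e^\theta-1)\Yb(F)+K\ln s+O(K).
\]
Subtracting the equation $\beta Y'(F_\tau)=(r-1)\Yb(F_\tau)+K\ln s+o(\Lambda)$ leaves $(\theta-\beta)Y'(F)\le(e^\theta-r)\Yb(F)+o(\Lambda)$. Letting $\theta\to\beta$ from both sides gives
\begin{equation}
Y'(F)=r\Yb(F)+o(\Lambda).
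\label{flat}
\end{equation}
Lemma~\ref{upper}, applied to the heavy cells with $\theta=\beta$, now yields
\begin{equation}
h\Yb(F)\le n\ln s+o(\Lambda).
\label{one}
\end{equation}

Next describe $\sigma$, then the heavy cells, and then $\tau$. Each heavy cell needs only one label of $\tau$, and there are at most $\delta K$ of them. The cost is at most $(2K-n+\delta K)\ln s+O(K)$. For a pair of communities whose link counts $Y,Y'$ have mean $\lambda$,
\[
\ln\E e^{aY+bY'}=\lambda\big[(e^a-1)+(e^b-1)+(1-\epsilon)(e^a-1)(e^b-1)\big].
\]
Put $r'=1+(1-\epsilon)(r-1)<r$, and fix $\theta>0$ so small that $\eta=\theta r-(e^\theta-1)r'>0$. Apply Eq.~(\ref{union}) to the variable $\beta Y(F_\sigma)+\beta Y'(F_\tau\setminus F)+\theta Y'(F)$, minus the logarithm of its exponential moment. The pairs in $(F_\sigma\cap F_\tau)\setminus F$ have total mean $O(\delta\Lambda)$, so
\[
\beta X(\sigma)+\beta X'(\tau)-(\beta-\theta)Y'(F)+\big[r-1-(e^\theta-1)r'\big]\Yb(F)
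\le(2K-n)\ln s+O(\delta\Lambda).
\]
By Eq.~(\ref{flat}) this reads $n\ln s\le(h-\eta)\Yb(F)+O(\delta\Lambda)$. Together with Eq.~(\ref{one}) it gives $\eta\Yb(F)=O(\delta\Lambda)$.
\end{proof}

\section{Conclusions}
\label{s6}

We have determined what modularity optimization returns when many communities are joined at random. The scale $\sqrt L$ found in~\cite{FB} marks, up to a logarithm, the point where communities begin to merge. Beyond that point it is no longer the scale of the modules. Communities of size $s$ are gathered into modules of size of order $L\ln s/s$, so the number of modules found is roughly inversely proportional to the number present.

The cause is overfitting of the links between communities. Modularity gains $1/\ln r$ links for each unit of entropy spent in choosing a grouping, and the optimum spends all that it can use. The ring of cliques hides this effect because a clique with two neighbors has almost no choice.

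This reverses the usual advice on which modules to distrust. By Eq.~(\ref{hidden}) the largest modules hide the most communities, at any positive mixing. They can also hide communities far above the resolution limit, and their composition is noise. Finding a few large modules of high modularity is therefore not evidence that a network has large-scale structure.

The results have limits. The exact constants require independent external links, growing community sizes and the degree condition (A3), and convergence is likely to be slow, since the large parameter is $\ln s$. Modules that hold a vanishing fraction of the network are not counted. We also make no claim about where a given heuristic stops. Theorem~\ref{main} does show that a heuristic which stops at $\sqrt L$ modules has collected a vanishing fraction of the available gain, so that optimizing better leads further from the true communities.

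\end{document}
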